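# A Finite Competitive Ratio for the Flow Time of Multi-Server Jobs Takes Exactly 2K−1 Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online preemptive scheduling of multi-server jobs in slotted time, with total flow time as the objective. On arrival, a job reveals its size and the number of servers, at most $K$, that it must hold simultaneously. The offline optimum has $K\ge2$ servers, and the online algorithm has $M\ge K$ servers of the same speed.

For arbitrary sizes and server needs, we show that a finite competitive ratio is possible if and only if $M\ge 2K-1$. With $2K-1$ servers a deterministic algorithm is $11$-competitive. With one server fewer, every randomized algorithm has an unbounded ratio. When $K$ and all needs are powers of two, the threshold is exactly $3K/2$.

We also ask how many servers are needed to match the optimum. For unit sizes the answer is exactly $2K-2$, which settles a question of Vaze. For arbitrary sizes and needs, we show that $11K$ servers suffice.

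## 1 Introduction

Many jobs in a computing cluster make progress only while they hold several servers at once. A scheduler for such *multi-server jobs* has two tasks that conflict. It should finish short jobs early, and it should run together jobs that fill the cluster.

Much of the theory assumes stochastic arrivals. For example, when the number of servers $K$ and all server needs are powers of two, ServerFilling-SRPT has optimal mean flow time in heavy traffic [2]. The worst case is much harder. Vaze [1] showed that the competitive ratio is $\Omega(K)$ even for unit sizes and power-of-two needs.

The standard remedy is resource augmentation [4, 5], and its natural form for a cluster is additional servers of the same speed. It works very well when every job needs one server. Without augmentation the optimal ratio is then logarithmic in the largest size $w_{\max}$ [6]. It becomes constant with $(1+\epsilon)K$ servers [7], and it becomes $1$ with $O(K)$ servers [8].

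Two results for multi-server jobs are closest to ours. Fox and Korupolu [3] considered weighted flow time in continuous time. They showed that no bounded ratio is possible without augmentation, and gave an $O(1/\epsilon)$-competitive algorithm with capacity $(2+\epsilon)K$. They also showed that capacity $(1+\epsilon)K$ is enough if the speed is raised to $1+\epsilon$ as well.

Vaze [1] gave an algorithm that matches the optimum with $2K$ servers when all sizes are $1$, and remarked that it does not extend to unequal sizes. He asked for the least number of servers needed to match the optimum, and for the least number needed to be $r$-competitive.

Experience with single-server jobs suggests that a small fraction of extra servers should give a constant ratio. We show that this is false, and we find the threshold to the last server.

### 1.1 Our Contributions

Let $K\ge2$. All our algorithms are deterministic, and all our lower bounds hold for randomized algorithms.

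- **The exact threshold.** For arbitrary sizes and needs, a finite ratio is possible if and only if $M\ge2K-1$. With $2K-d$ servers, $3\le d\le K$, the ratio is at least $(d\,w_{\max}+1)/3$ (Theorem 2). With $2K-2$ servers it is still unbounded (Theorem 3). With $2K-1$ servers it is at most $11$. In fact, the mean flow time then exceeds the optimum by at most ten times the mean job size (Theorem 5).

- **Power-of-two needs.** If $K$ and all needs are powers of two, and sizes are arbitrary, a finite ratio is possible if and only if $M\ge3K/2$ (Corollary 4 and Theorem 5).

- **Matching the optimum with unequal sizes.** With $11K$ servers, an online algorithm is $1$-competitive for arbitrary sizes and needs (Theorem 9). To our knowledge, no constant factor was known to suffice for multi-server jobs. We do not determine the best factor here.

- **The two questions of [1].** For unit sizes, the least number of servers that allows ratio $1$ is exactly $2K-2$. For unit sizes, arbitrary needs and an integer $3\le r\le K/3$, the least number that allows ratio $r$ lies between $2K-3r+1$ and $2K-r$ (Section 7).

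## 2 System Model

We use the slotted model of [1]. The input is a finite set $\mathcal J$ of jobs. Job $j$ arrives at the start of slot $a_j\ge1$ and reveals its *size* $w_j\in\{1,2,\dots\}$ and its *need* $s_j\in\{1,\dots,K\}$. The need of a set of jobs is the sum of their needs. A job is *tiny* if its size and need are both $1$.

In each slot, a schedule with $M$ servers processes a set of jobs of need at most $M$. Job $j$ departs at the end of the $w_j$-th slot in which it is processed. Preemption and migration are free.

A job is *present* from its arrival slot through its departure slot. It is *left* after a slot if it is present in that slot and does not depart. Its *flow time* is the number of slots in which it is present, and its *waiting time* is its flow time minus its size. The total flow time is
$$F=\sum_t \#\{\text{jobs present in slot } t\}=|\mathcal J|+\sum_t\#\{\text{jobs left after slot } t\}. \tag{1}$$

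$\mathsf{OPT}$ is an optimal offline schedule with $K$ servers. With $W=\sum_j w_j$, we have $|\mathcal J|\le W\le F_{\mathsf{OPT}}$.

An online algorithm $\mathcal A$ has $M\ge K$ servers and knows only the jobs that have arrived. It is *$r$-competitive* if $\mathbb E[F_{\mathcal A}]\le rF_{\mathsf{OPT}}$ on every input, where the input is fixed before the algorithm's random choices. We write $x^+=\max\{x,0\}$.

## 3 WarmUp

We first show why even $2K-3$ servers cannot match $\mathsf{OPT}$ with unit sizes.

**Proposition 1.** *If $M\le2K-3$, no randomized algorithm is $1$-competitive, even if all sizes are $1$ and all needs are $1$ or $K$.*

*Proof.* In input $\sigma_T$, one job of need $K$ arrives in slot $1$, and $K-1$ tiny jobs arrive in each of the slots $1,\dots,T$. Processing the tiny jobs on arrival gives total waiting time $T$. Hence a $1$-competitive $\mathcal A$ has expected total waiting time at most $T$ on $\sigma_T$.

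We show by induction on $T$ that, with probability one, $\mathcal A$ does not process the large job in slots $1,\dots,T$. Assume this for $T-1$. If $\mathcal A$ processes the large job in slot $T$, then at least $(K-1)-(M-K)\ge2$ tiny jobs wait in that slot, and the total waiting time is at least $T+1$. Otherwise it is at least $T$. The first alternative must therefore have probability zero.

Now take $T=K$, and let one job of need $K$ arrive in each of the next $L$ slots. Since $\mathcal A$ cannot process two such jobs together, it has two jobs present in each of these slots.

An offline schedule can process the first large job in slot $1$ and $K$ tiny jobs in each of the slots $2,\dots,K$. It is then empty, so its flow time is $L+O(1)$. For large $L$ this is a contradiction. ∎

The algorithm must favor tiny jobs, because the input may stop. A backlog of large jobs is what hurts it if the input continues. The next section amplifies this conflict.

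## 4 Lower Bound

**Theorem 2.** *Let $M=2K-d$ with $3\le d\le K$. On inputs with sizes at most $w_{\max}$, every randomized algorithm has competitive ratio at least $(d\,w_{\max}+1)/3$.*

*Proof.* Write $P=w_{\max}$, and let $\mathcal A$ be $r$-competitive. Fix $N$ and put $T=NP$. In input $\sigma$, there are $N$ jobs of need $K$ and size $P$, all arriving in slot $1$. In addition, $K$ tiny jobs arrive in each of the slots $1,\dots,T$. Let $U$ be the number of these slots in which $\mathcal A$ processes no job of need $K$.

*The input continues.* Append one job of need $K-1$ and size $1$ in each of the next $L$ slots. An offline schedule finishes the jobs of need $K$ by slot $T$. It then processes each new job on arrival and uses its one spare server for the tiny jobs. Its flow time is $L+O(1)$ as $L\to\infty$.

Since $2(K-1)>M$, algorithm $\mathcal A$ processes at most one job of need at least $K-1$ per slot. The total remaining size of such jobs is $U$ after slot $T$, and it stays at least $U$ during the next $L$ slots. Hence $F_{\mathcal A}\ge LU/P$. Letting $L\to\infty$ gives $\mathbb E[U]\le rP$.

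*The input stops.* The distribution of $U$ is the same on $\sigma$ itself. By the end of slot $t\le T$, algorithm $\mathcal A$ has processed at most $(M-K)t+KU$ tiny jobs, so at least $dt-KU$ are left. The jobs of need $K$ run one at a time and contribute at least $NT/2$ to the flow time. Thus
$$\mathbb E[F_{\mathcal A}(\sigma)]\ \ge\ \frac{dT^2}{2}-KT\,\mathbb E[U]+\frac{NT}2\ \ge\ \frac{NT(dP+1)}2-rKPT .$$
Processing the tiny jobs on arrival gives $F_{\mathsf{OPT}}(\sigma)\le KT+NT+(N+1)T/2$. Letting $N\to\infty$ gives $r\ge(dP+1)/3$. ∎

With $2K-2$ servers, two jobs of need $K-1$ fit together and this argument fails. We instead make the algorithm fall behind on one job at each of many time scales. Shrinking phases followed by a long stream go back to Leonardi and Raz [6]. Here we also make the bursts of tiny jobs grow while the phases shrink, so that each phase outweighs all earlier ones in cost.

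**Theorem 3.** *Let $K\ge2$, $M=2K-2$, and let $r$ be a positive integer. No randomized algorithm is $r$-competitive on inputs with sizes at most $((4K)^6r)^{4r}$. For fixed $K$, the ratio is therefore $\Omega(\log w_{\max}/\log\log w_{\max})$.*

*Proof.* Suppose that $\mathcal A$ is $r$-competitive. Put $k=4r$, $q=8K^2$ and $g=48K^2r$. For $i=1,\dots,k$, let
$$b_i=(qg)^i,\qquad P_i=Kq^{k-i}b_k .$$
Then $P_{i+1}=P_i/q$, $\ b_{i+1}P_{i+1}=g\,b_iP_i$, and $P_1\le(q^2g)^k\le((4K)^6r)^{4r}$.

Phase $i$ lasts $P_i$ slots. It starts with the arrival of a *long* job of need $K-1$ and size $P_i$. The phase is divided into periods of $Kb_i$ slots, and $K$ tiny jobs arrive in each of the first $b_i$ slots of every period. Let $\sigma_i$ consist of phases $1,\dots,i$ in succession.

*Offline cost.* An offline schedule can process the long job throughout its phase, together with one tiny job per slot. It is then empty at the end of the phase, and phase $i$ costs at most $2Kb_iP_i$. In the last phase it can instead process the tiny jobs on arrival, at a cost of at most $3P_i$. Hence
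$$F_{\mathsf{OPT}}(\sigma_i)\le3P_i+2K\sum_{l<i}b_lP_l\le\frac{(4K+3)b_iP_i}{g}\le\frac{6Kb_iP_i}g. \tag{2}$$

*Each long job survives with probability at least $1/2$.* Let $U_i$ be the number of slots of phase $i$ in which $\mathcal A$ does not process the $i$-th long job. Consider a period containing $u$ such slots. After its $t$-th slot, for $t\le b_i$, at least $t-Ku$ tiny jobs are left. Summing over $t$ and over the periods gives
$$F_{\mathcal A}(\sigma_i)\ge\frac{b_iP_i}{2K}-Kb_iU_i .$$
If $U_i\le P_i/(4K^2)$, this is at least $b_iP_i/(4K)$. By (2) and Markov's inequality, that event has probability at most $24K^2r/g=1/2$.

All later phases together last at most $2P_i/q=P_i/(4K^2)$ slots. So if $U_i>P_i/(4K^2)$, the $i$-th long job is unfinished after phase $k$. The number $X$ of long jobs left after phase $k$ therefore satisfies $\mathbb E[X]\ge2r$.

*The final stream.* After phase $k$, let one job of need $K$ and size $1$ arrive in each of $L$ slots. Then $F_{\mathsf{OPT}}\le L+O(1)$.

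Algorithm $\mathcal A$ cannot process a job of need $K$ together with another such job or with a long job. It also cannot process three long jobs together. So the number of jobs of need $K$ that are left, plus half the number of long jobs that are left, stays at least $X/2$ during the stream. Hence
$$\mathbb E[F_{\mathcal A}]\ge L(1+\mathbb E[X]/2)\ge(r+1)L,$$
a contradiction for large $L$. ∎

**Corollary 4.** *Let $K\ge2$ be a power of two and $M<3K/2$. No randomized algorithm has a finite ratio for arbitrary sizes, even if all needs equal $K/2$.*

*Proof.* Both $\mathcal A$ and $\mathsf{OPT}$ can process two jobs at a time and no more. This is the problem with two identical machines, for which the claim is known [6].

For a proof in the slotted model, use the construction above with $K=M=2$, and replace each job of the final stream by two tiny jobs. All needs are then $1$. At most two jobs depart per slot, so $F_{\mathcal A}\ge L(2+X)$, whereas $F_{\mathsf{OPT}}\le2L+O(1)$. The same contradiction follows. ∎

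*Discussion:* The proof of Theorem 2 counts only work. It remains valid when preemption is allowed at arbitrary instants, with $U$ measuring time and integrals replacing sums. Thus the factor $2$ in the capacity bound of [3] cannot be lowered by any unit-speed algorithm, even without weights.

## 5 Algorithm: TRACK

The (remaining) *area* of a job is its need times its (remaining) size. A *pool* with capacities $c_1,c_2,\dots$ is a fictitious system that ignores packing. In slot $t$ it removes $c_t$ units of area, or all that is present, always working on an unfinished job of least remaining area. Its flow time is counted in slots, as in (1).

A pool is a single machine running the shortest-remaining-processing-time rule, with time measured by cumulative capacity. By Schrage's theorem [11], it has at every instant completed at least as many jobs as any other use of the same capacities. Comparing multi-server schedules with a pool is standard; see [2].

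Suppose that a schedule and a pool receive the same jobs. In slot $t$, number the $n(t)$ jobs present in the schedule as $1,\dots,n(t)$, by non-decreasing remaining area. Let $p(t)$ be the number of jobs left in the pool after slot $t$. For a parameter $\lambda>0$ and a set $S$ of present jobs, define
$$G(t)=\big(n(t)-(p(t)-1)^+\big)^+,\qquad \operatorname{val}(S)=\sum_{k\in S}\Big(s_k\,(G(t)-k)^++\lambda\Big).$$
The quantity $G(t)$ measures how far the schedule is behind the pool. A set has high value if it occupies many servers with jobs early in the order, or if it contains many jobs.

Call a job *full* if its need is $K$, and *narrow* otherwise. We use two parameter settings.

| Case | Needs | $M$ | $m$ | $\lambda$ | $\varepsilon$ |
|---|---|---|---|---|---|
| (i) | arbitrary | $2K-1$ | $6$ | $2K$ | $K/3$ |
| (ii) | powers of two, as is $K\ge2$ | $3K/2$ | $8$ | $3K/2$ | $K/8$ |

**Algorithm TRACK.** In slot $t$:

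1. Simulate a pool $\mathcal V$ of capacity $K$ on all jobs. Let $X(t)$ be the total area it has removed from full jobs by the end of slot $t$. The slot is *reserved* if $\lfloor X(t)/K\rfloor>\lfloor X(t-1)/K\rfloor$, and *free* otherwise.
2. If the slot is reserved, set aside $K$ servers for a full job of least remaining size, if there is one. Full jobs are not processed in free slots.
3. Simulate a second pool $\mathcal U$ on the narrow jobs. Its capacity is $c_t=K$ in free slots and $c_t=K/m$ in reserved slots.
4. Define $G(t)$ and $\operatorname{val}$ from the narrow jobs and $\mathcal U$. On the servers not set aside, process the set of narrow jobs constructed in Lemma 7 below.

All four steps use only jobs that have arrived.

**Theorem 5.** *(i) With $2K-1$ servers and arbitrary sizes and needs,*
$$F_{\mathrm{TRACK}}\le F_{\mathsf{OPT}}+10W\le11F_{\mathsf{OPT}}.$$
*(ii) If $K\ge2$ and all needs are powers of two, then with $3K/2$ servers and arbitrary sizes,*
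$$F_{\mathrm{TRACK}}\le F_{\mathsf{OPT}}+18W\le19F_{\mathsf{OPT}}.$$

Two full jobs never fit together, so a backlog of full jobs can last forever. The reservations ensure that full jobs never fall behind $\mathcal V$. Narrow jobs may fall behind $\mathcal U$, but there is room for them to catch up in every slot, including reserved ones.

### 5.1 Proof for Theorem 5

The first lemma holds for any schedule and pool that receive the same jobs.

**Lemma 6.** *Let $\lambda,\varepsilon>0$. Suppose that in every slot the processed set $S_t$ satisfies $\operatorname{val}(S_t)\ge(c_t+\varepsilon)G(t)$. Then the schedule has flow time at most $\sum_tp(t)+(\lambda/\varepsilon)W$, where $W$ is the total size of its jobs.*

**Lemma 7.** *In every slot of TRACK, one can construct a set $S$ of narrow jobs that fits on the servers not set aside and has $\operatorname{val}(S)\ge(c_t+\varepsilon)G(t)$. It is nonempty whenever a narrow job is present.*

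**Lemma 8.** *The total flow time of the full jobs under TRACK is at most that under $\mathcal V$. If there are $n'$ narrow jobs, their total flow time under $\mathcal U$ exceeds that under $\mathcal V$ by at most $(m-1)n'$.*

*Proof of Theorem 5.* $\mathsf{OPT}$ removes at most $K$ units of area per slot, so $F_{\mathcal V}\le F_{\mathsf{OPT}}$. By (1), $\sum_tp(t)=F_{\mathcal U}-n'$. Apply Lemmas 6 and 7 to the narrow jobs, and then Lemma 8:
$$F_{\mathrm{TRACK}}\le F_{\mathcal V}+(m-2)n'+\frac\lambda\varepsilon W\le F_{\mathsf{OPT}}+\Big(m-2+\frac\lambda\varepsilon\Big)W .$$
The coefficient of $W$ is $10$ in case (i) and $18$ in case (ii). ∎

We now prove the lemmas. The potential below is of the type introduced for speed scaling by Bansal, Chan and Pruhs [9].

*Proof of Lemma 6.* For $x\ge0$, let $Z(x)$ be the number of jobs with remaining area above $x$ in the schedule, minus the same number in the pool. Put
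$$\Phi=\int_0^\infty\frac{Z(x)^+\,(Z(x)^++1)}2\,dx .$$
Arrivals do not change $Z$. When $Z(x)$ moves between $z-1$ and $z$, the integrand changes by $z^+$. Fix a slot, omit $t$ from the notation, and let the pool move first.

When the pool lowers a job's area from $y$ to $y'$, the function $Z$ rises by one on $[y',y)$. The pool holds at least $(p-1)^+$ other jobs, all of area at least $y$. So the new value of $Z$ on this interval is at most $G$. In total, the pool raises $\Phi$ by at most $cG$.

Next, process the jobs $k\in S$ in increasing order of $k$. Job $k$, of remaining area $y$, lowers $Z$ by one on $[y-s_k,y)$. Just before this, jobs $k,\dots,n$ all have area at least $y$, so $Z\ge n-k+1-p$ on that interval. Thus $\Phi$ falls by at least $s_k(n-k+1-p)^+\ge s_k(G-k)^+$.

The change of $\Phi$ in the slot is therefore at most
$$cG-\operatorname{val}(S)+\lambda|S|\le\lambda|S|-\varepsilon G .$$
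The potential starts at zero and is nonnegative, and $\sum_t|S_t|=W$. Hence $\sum_tG(t)\le(\lambda/\varepsilon)W$. The lemma follows from $n(t)\le p(t)+G(t)$. ∎

*Proof of Lemma 7.* The set of all present narrow jobs has value at least $\lambda n\ge\lambda G$. If a prefix $\{1,\dots,h\}$ has need at least $b$, where $0\le b\le\lambda$, then
$$\operatorname{val}(\{1,\dots,h\})\ge b(G-h)^++\lambda h\ge bG. \tag{3}$$

If all narrow jobs fit, take them all. This suffices because $\lambda\ge c_t+\varepsilon$. Otherwise, let $Q=\{1,\dots,h\}$ be the shortest prefix that does not fit.

*Reserved slot.* Every narrow job fits on $M-K$ servers, so both $\{h\}$ and $Q\setminus\{h\}$ fit. Take the more valuable one. The need of $Q$ is at least $K$ in case (i), and at least $K/2$ in case (ii). By (3), we obtain value at least $KG/2$ and $KG/4$ respectively, as required.

*Free slot, case (i).* We need value $4KG/3$. Write the need of $Q$ as $2K-1+e$, where $1\le e\le s_h\le K-1$. Then $Q\setminus\{h\}$ has need at least $K+e$. If $e\ge K/3$, take this set and apply (3).

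Otherwise, let $B$ be an inclusion-minimal subset of $Q\setminus\{h\}$ of need at least $e$. Either $B$ is a single job or its need is below $2e$. In both cases its need is below $K$. Hence $\{h\}$, $B$ and the rest of $Q$ are three disjoint sets, each of need at least $e$. Delete the least valuable one. What remains fits, and by (3) it has value at least $\frac23\cdot2KG$.

*Free slot, case (ii).* We need value $9KG/8$. Write the need of $Q$ as $3K/2+e$, where $1\le e\le K/2$. Let $\ell$ be the least power of two with $\ell\ge e$.

Start with each job as its own group. Repeatedly merge two groups whose needs are equal and smaller than $\ell$. At the end, the groups of need below $\ell$ have distinct needs, so their total need is below $\ell$. Every other group has need divisible by $\ell$ and at most $K/2$. Note that $\ell$ divides $3K/2$.

- If $e<\ell$, the small groups have total need exactly $e$, and there are at least three other groups.
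- If $e=\ell$, there are no small groups, and there are at least four other groups.

In both cases $Q$ contains four disjoint sets, each of need at least $e$. Deleting the least valuable one leaves a set that fits and has value at least $\frac34\cdot\frac32KG$. ∎

*Proof of Lemma 8.* We use the following observation about a pool with capacities $c_1,c_2,\dots$

> (∗) Let $B$ be a set of jobs that have arrived by slot $t$. Suppose that, for every $u\le t$, the jobs of $B$ arriving in $[u,t]$ have total area at most $c_u+\dots+c_t$. Then the pool completes at least $|B|$ jobs by the end of slot $t$.

To see this, work only on $B$ and never idle unnecessarily. If work were left after slot $t$, the condition would fail at the first slot $u$ of the current busy period. So $B$ can be completed by slot $t$, and Schrage's theorem gives (∗).

For an interval $I$ of slots, let $\rho(I)$ be the number of reserved slots in $I$. Let $x(I)$ be the area that $\mathcal V$ removes from full jobs during $I$. Since $X$ grows by at most $K$ per slot,
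$$|K\rho(I)-x(I)|<K. \tag{4}$$

On full jobs, TRACK is exactly a pool with capacity $K$ in reserved slots and $0$ in free slots. Let $B$ be the set of full jobs that $\mathcal V$ completes by slot $t$. The area of those arriving in $I=[u,t]$ is a multiple of $K$ and is at most $x(I)$. By (4), it is at most $K\rho(I)$. So (∗) shows that TRACK has completed at least $|B|$ full jobs by slot $t$. This holds for every $t$, which proves the first claim.

Now let $B$ be the set of narrow jobs that $\mathcal V$ completes by slot $t$. Those arriving in $I=[u,t]$ have area at most $K|I|-x(I)$. If $\rho(I)=0$, this is within the capacity of $\mathcal U$ on $I$. Otherwise, by (4), it is less than $K(|I|-\rho(I))+K$. The free slots of $I$ supply the first term. One reserved slot of $I$ and the $m-1$ slots after $t$ supply the second.

By (∗), $\mathcal U$ completes at least $|B|$ jobs by slot $t+m-1$. So, for every $i$, its $i$-th completion is at most $m-1$ slots later than the $i$-th narrow completion in $\mathcal V$. Summing over $i$ proves the second claim. ∎

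*Discussion:* Theorems 2, 3 and 5 and Corollary 4 give both exact thresholds. They have the same form. A finite ratio becomes possible exactly when a job of the largest need can run beside a job of the second largest need.

## 6 Matching the optimum with unequal sizes

To obtain ratio $1$ we must remove the term proportional to $W$, since $\mathsf{OPT}$ may have almost no waiting. As Chan, Lam and Liu [8] did for single-server jobs, we compare waiting times. The additional difficulty here is that ordering by area can suspend many long jobs of small need for the sake of a few short jobs of large need. We therefore use two different orders.

Let $e_j=a_j+w_j-1$ be the earliest slot in which job $j$ can depart. The job is *fresh* in the slots of $I_j=[a_j,e_j]$. After that it is *overdue* until it departs.

**Algorithm TWO-BANK.** In every slot:

1. Order the fresh jobs by non-decreasing need. Process the longest prefix that fits on $5K$ servers.
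2. Order the overdue jobs by non-decreasing remaining area. Process the longest prefix that fits on another $6K$ servers.

**Theorem 9.** *With $11K$ servers, TWO-BANK is $1$-competitive for arbitrary sizes and needs.*

### 6.1 Proof for Theorem 9

Let $D_j$ be the waiting time of $j$ under $\mathsf{OPT}$, so that $\mathsf{OPT}$ finishes $j$ in slot $e_j+D_j$. Let $y_j\le w_j$ be the number of slots of $I_j$ in which TWO-BANK skips $j$. Put $D=\sum_jD_j$ and $Y=\sum_jy_j$.

The second bank sees an input of *remainders*. For each $j$ with $y_j>0$, a remainder of need $s_j$ and size $y_j$ arrives in slot $e_j+1$.

**Lemma 10.** $Y\le D/7$.

**Lemma 11.** *A pool of capacity $3K$ that receives the remainders satisfies $\sum_tp(t)\le Y+D/2$.*

*Proof of Theorem 9.* Compare the second bank with this pool, using $\lambda=5K$ and $\varepsilon=2K$. The bank processes either all of its jobs or a prefix of need above $5K$. As in (3), the value is at least $5KG$ in both cases. By Lemmas 6, 10 and 11, the remainders have total flow time at most
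$$Y+\frac D2+\frac52Y\le\frac72\cdot\frac D7+\frac D2=D .$$
The flow time of TWO-BANK is $W$ plus that of the remainders. It is therefore at most $W+D=F_{\mathsf{OPT}}$. ∎

The next proof enlarges a set of overloaded slots and counts the work that $\mathsf{OPT}$ must do in it. This adapts an idea from machine minimization due to Chen, Megow and Schewior [10].

*Proof of Lemma 10.* Fix an integer $i\ge1$ and let $B=\{j:s_j\le i\}$. Let $\ell(t)$ be the need of the jobs of $B$ that are fresh in slot $t$. Put $T=\{t:\ell(t)>4K\}$ and $z_j=|T\cap I_j|$.

If the first bank skips a job of $B$, the prefix it processes lies in $B$ and has need above $4K$. Hence
$$\sum_{j\in B}s_jy_j\le\sum_{t\in T}(\ell(t)-4K)=\sum_{j\in B}s_jz_j-4K|T|. \tag{5}$$

For $k=1,\dots,7$, consider a queue that receives $k$ tokens at the start of each slot of $T$. It removes one token in every slot in which it is nonempty. Let $T_k$ be the set of slots in which it removes a token. Then $T\subseteq T_k$ and $|T_k|=k|T|$.

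We claim that $L_j=[a_j,e_j+D_j]$ contains at least $\min\{z_j+D_j,\ kz_j\}$ slots of $T_k$. If all $D_j$ slots of $L_j\setminus I_j$ lie in $T_k$, it contains at least $z_j+D_j$. Otherwise the queue is empty in one of these slots, so all $kz_j$ tokens received during $I_j$ are removed within $L_j$.

$\mathsf{OPT}$ processes $j$ in all but $D_j$ slots of $L_j$. So it processes $j$ in at least $(\min\{z_j,\ kz_j-D_j\})^+$ slots of $T_k$. This number is the length of $[(k-1)z_j,kz_j]\cap[D_j,\infty)$, so its sum over $k=1,\dots,7$ is at least $7z_j-D_j$. Since $\mathsf{OPT}$ has $K$ servers,
$$\sum_{j\in B}s_j(7z_j-D_j)\le K\sum_{k=1}^7|T_k|=28K|T| .$$
Together with (5), this gives
$$\sum_{j:\,s_j\le i}s_jy_j\le\frac17\sum_{j:\,s_j\le i}s_jD_j .$$
Multiply by $\frac1i-\frac1{i+1}$ and sum over all $i\ge1$. The multipliers of job $j$ add up to $1/s_j$, which gives $Y\le D/7$. ∎

*Proof of Lemma 11.* Identify slot $t$ with the real interval $[t-1,t]$. Remainder $j$ is released at time $e_j$. Give it the deadline $e_j+h_j$, where $h_j=\max\{y_j,D_j/2\}$.

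We use Horn's criterion [12]. A preemptive single machine of speed $c$ can meet all deadlines if, for every interval, the jobs whose release times and deadlines lie in it have total work at most $c$ times its length.

Consider an interval $[u,v]$ of length $\ell$ and a remainder with $u\le e_j$ and $e_j+h_j\le v$. $\mathsf{OPT}$ processes the last $y_j$ units of job $j$ during
$$[e_j-y_j,\ e_j+D_j]\subseteq[u-\ell,\ v+\ell].$$
All such remainders therefore have total area at most $3K\ell$. So the deadlines can be met at speed $3K$.

By Schrage's theorem, the real-valued flow times in the pool sum to at most $\sum_jh_j\le Y+D/2$. A job released at an integer time with real-valued flow time $f$ is left after $\lceil f\rceil-1\le f$ slots. The lemma follows. ∎

## 7 Jobs with unit sizes

In this section all sizes are $1$. For a set $Q$ of jobs and a real $\theta\in[1,K]$, let
$$\phi_\theta(Q)=\sum_{j\in Q}\min\{s_j,\theta\}.$$
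Then $\phi_1(Q)=|Q|$, and $\phi_\theta(Q)/\theta$ is non-increasing in $\theta$. We write $A$ and $O$ for the sets of jobs left after a slot under the algorithm and under $\mathsf{OPT}$.

### 7.1 Algorithm SWAP

Let $K\ge2$ and $M=2K-2$. Order the jobs by non-decreasing need, and process the longest prefix that fits, with one exception.

The exception occurs when some job is omitted and the prefix has need below $K$. The prefix then has need exactly $K-1$, and every omitted job has need $K$. In this case, exchange one job of the prefix for an omitted job. The resulting set has need between $K$ and $2K-2$.

**Theorem 12.** *For unit sizes, arbitrary needs and $K\ge2$, SWAP is $1$-competitive with $2K-2$ servers.*

*Proof.* We show by induction over the slots that $\phi_\theta(A)\le\phi_\theta(O)$ for all $\theta$. The case $\theta=1$ and (1) then give the theorem.

Arrivals add the same amount to both sides, and $\mathsf{OPT}$ lowers its side by at most $K$ per slot. We may assume $A\ne\emptyset$, so SWAP has just processed a set of need at least $K$.

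Suppose there was no exchange, and let $s$ be the least need in $A$. For $\theta\ge s$, SWAP has lowered its side by at least $K$, so the inequality persists. For $\theta<s$,
$$\phi_\theta(A)=\frac\theta s\phi_s(A)\le\frac\theta s\phi_s(O)\le\phi_\theta(O).$$

Suppose there was an exchange. Then $A$ consists of $h\ge0$ jobs of need $K$ and one job of some need $s<K$. The inequality persists for $\theta=K$, so $O$ has need at least $hK+s$.

For any other $\theta$, let $i$ be the number of jobs of $O$ with need at least $\theta$. If $i>h$, then $\phi_\theta(O)\ge(h+1)\theta\ge\phi_\theta(A)$. Otherwise,
$$\phi_\theta(O)\ge i\theta+(h-i)K+s\ge h\theta+s\ge\phi_\theta(A).\qquad∎$$

### 7.2 Algorithm WIDE-FIRST

Let $M=2K-d$ with $3\le d\le K/3+1$. Call a job *wide* if its need exceeds $K-d$, and *ordinary* otherwise.

If a wide job is present, process one and allot $K-d$ servers to the ordinary jobs. Otherwise allot them all $M$ servers. Order the ordinary jobs by non-decreasing need, and process the longest prefix that fits, with one exception. If an ordinary job is omitted and the prefix has need below $d-1$, process the first omitted job in place of the whole prefix.

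**Theorem 13.** *For unit sizes, arbitrary needs and $3\le d\le K/3+1$, WIDE-FIRST is $d$-competitive with $2K-d$ servers.*

*Proof.* $\mathsf{OPT}$ processes at most one wide job per slot, and the algorithm processes one whenever it has one. So $O$ contains $\delta\ge0$ more wide jobs than $A$. Let $A'$ and $O'$ be the ordinary jobs of $A$ and $O$, and put $c(\theta)=\min\{\theta+d-1,\ K-d+1\}$. We show by induction that
$$\phi_\theta(A')\le\phi_\theta(O')+c(\theta)\delta+d-1\qquad\text{for all }\theta\in[1,K]. \tag{6}$$

Give a wide job weight $c(\theta)$ and an ordinary job weight $\min\{s_j,\theta\}$. Then (6) says that the weight of $A$ exceeds that of $O$ by at most $d-1$. Arrivals preserve this. Beside a wide job, $\mathsf{OPT}$ has at most $d-1$ spare servers, so it removes weight at most $K$ per slot.

If $A'$ is empty, (6) holds. Otherwise, let $v$ be the need of the prefix, and let $s\le K-d$ be the need of the first job beyond it.

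*Case $\theta\ge s$.* It suffices to show that the algorithm removes weight at least $K$. If no wide job is present, then $v>M-s\ge K$.

If a wide job is present, then $v\ge K-d+1-s$. In the exceptional case this gives $s\ge K-2d+3\ge d>v$. With or without the exception, the processed ordinary jobs therefore have weight at least
$$\max\{v,\ d-1\}\ge K-c(\theta).$$
The wide job supplies the remaining $c(\theta)$.

*Case $\theta<s$.* Let $v_0\le d-1$ be the need of the prefix jobs that are left. All other jobs of $A'$ have need at least $s$, so
$$\phi_\theta(A')\le\Big(1-\frac\theta s\Big)v_0+\frac\theta s\phi_s(A').$$
Apply (6) at $s$, which was just proved. Since $\phi_\theta(O')/\theta$ and $c(\theta)/\theta$ are non-increasing, (6) follows at $\theta$.

Finally, $1\le c(1)\le d$, so (6) gives $|A|\le d|O|+d-1$. The algorithm completes a job in every slot in which it has one, so $A$ is nonempty after at most $|\mathcal J|$ slots. By (1), its flow time is at most
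$$|\mathcal J|+d\,(F_{\mathsf{OPT}}-|\mathcal J|)+(d-1)|\mathcal J|=d\,F_{\mathsf{OPT}}.\qquad∎$$

*Discussion:* Proposition 1 and Theorem 12 show that, for unit sizes, exactly $K-2$ extra servers are needed to match $\mathsf{OPT}$. This remains true when $K$ and all needs are powers of two.

For unit sizes and arbitrary needs, Theorems 2 and 13 place the optimal ratio with $2K-d$ servers between $(d+1)/3$ and $d$, for $3\le d\le K/3+1$. They also show that, for an integer $3\le r\le K/3$, ratio $r$ requires at least $2K-3r+1$ servers and is achieved with $2K-r$.

## 8 Conclusions

For single-server jobs, a small fraction of extra servers gives a constant competitive ratio. For multi-server jobs with arbitrary sizes, a finite ratio requires exactly $K-1$ extra servers, or exactly $K/2$ when $K$ and all needs are powers of two. At these thresholds the ratio is already an absolute constant.

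The number of servers needed to match the optimum is exactly $2K-2$ for unit sizes. For arbitrary sizes and needs we have shown only that it lies between $2K-1$ and $11K$, and its exact value remains open.
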